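# A Short Derivation of the Residual Covariance of Spiking Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrate-and-fire neurons can run a stable linear dynamical system (LDS) up to a rounding error. Clark, Livezey, Chang and Bouchard computed the steady-state covariance of this error under an idealized noise model. Here, we give a simpler proof of their formula. The error is the one-frame increment of an LDS driven by the membrane potentials, and the formula is the covariance of such an increment when the drive is white. The proof applies whenever the per-frame errors have the moments used by Clark et al. It also applies under their uniform-remainder assumption, provided that the system matrices have no zero entries and that, eventually, all state lines carry spikes and each input keeps one sign. The sign condition cannot be dropped, and we give the exact covariance in the same model when signs change. We also correct their formula for serial correlations.

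## 1 Introduction

Neuromorphic chips such as TrueNorth [2] compute with whole numbers of spikes, so multiplication involves rounding. In a recurrent network, the rounding errors feed back. Clark et al. [1] built a spiking version of the LDS $\mathbf x_t=A\mathbf x_{t-1}+B\mathbf u_t$, with $m$ states and $n$ inputs. Their main analytical result is that the residual between the spiking and exact states has mean zero and limiting covariance

$$
\Sigma=\frac{2m+n}{6}\,\mathrm{sym}\big((I-A)G\big),\qquad G=\sum_{k\ge0}A^k(A^k)^T,\tag{1}
$$

where $\mathrm{sym}(X)=\frac12(X+X^T)$ and the spectral radius satisfies $\rho(A)<1$.

Their derivation identifies a neuron's potential by induction and computes the autocovariance of its error in three cases. A second induction handles powers of a doubled system matrix. The correlated errors are then propagated through a double sum, whose three surviving diagonals are recombined. The order of operations creates most of this work: a white sequence is first differenced, which correlates it, and then filtered by the dynamics. We filter first and take the difference last. Eq. 1 then appears directly, with no inductions on potentials or matrix powers, no case analysis and no double sum.

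We prove Eq. 1 from the same error moments as [1], with no further restriction. We also prove it from the underlying assumption of uniform remainders, where the inputs must eventually keep their signs. That condition is not stated in [1], but Eq. 1 can fail without it. Sections 3.3 and 3.4 correct the serial correlations and treat arbitrary signs. Neither is needed for Eq. 1, whose complete proof is Appendix A.

## 2 Methods

Let $A$ be $m\times m$ with $\rho(A)<1$, let $B$ be $m\times n$, and let $\mathbf x_t=A\mathbf x_{t-1}+B\mathbf u_t$ with $\mathbf x_0=0$ and integer inputs. The index $t$ counts frames, over which spikes are tallied.

A multiplication neuron has a weight $w>0$ and a potential $v_t\in[0,1)$, measured in units of its threshold. It subtracts the threshold each time it fires. If it receives $c_t$ spikes in frame $t$ and emits $k_t$, then

$$
k_t+v_t=v_{t-1}+wc_t,\qquad k_t\in\mathbb Z.\tag{2}
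$$

As in [1], we assume that no spikes overflow into the next frame.

The network carries each signed quantity on two *lines*. During frame $t$, the $2m$ state lines carry the counts $n^\pm_{t-1,j}$, initially zero, and the $2n$ input lines carry $\max(\pm u_{t,j},0)$. Each nonzero entry $a_{ij}$ has two neurons of weight $|a_{ij}|$, one on each line of state $j$. The neuron on the line of sign $s$ adds its spikes to the count $n_{t,i}^{\pm}$ of sign $s\,\mathrm{sgn}(a_{ij})$. The entries of $B$ are wired to the input lines in the same way. The network may cancel equal numbers of spikes from $n^+_{t,i}$ and $n^-_{t,i}$.

The decoded state is $\hat{\mathbf x}_t=\mathbf n_t^+-\mathbf n_t^-$. The residual $\mathbf r_t=\hat{\mathbf x}_t-\mathbf x_t$ satisfies

$$
\mathbf r_t=A\mathbf r_{t-1}+\Delta\boldsymbol\epsilon_t,\qquad \mathbf r_0=0,\tag{3}
$$

where $\Delta\boldsymbol\epsilon_t=\hat{\mathbf x}_t-A\hat{\mathbf x}_{t-1}-B\mathbf u_t$ is the error made in frame $t$.

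A line, and each neuron on it, is *active* in a frame if the line carries a spike. We treat the pattern of activity as fixed. Write $\{\cdot\}$ for the fractional part and put $\sigma^2=(2m+n)/12$. Two statistical hypotheses appear in [1].

- **(U)** The remainders $\{wc_t\}$, over all neurons and all frames in which they are active, are independent and uniform on $[0,1)$ [1, Appendix A.iii]. We take them to be independent of the initial potentials.
- **(M)** The errors $\Delta\boldsymbol\epsilon_t$ have mean zero, and $\mathrm{Cov}(\Delta\boldsymbol\epsilon_{t+h},\Delta\boldsymbol\epsilon_t)$ is $2\sigma^2I$ for $h=0$, $-\sigma^2I$ for $|h|=1$, and zero otherwise [1, Eq. 9].

Hypothesis (U) is an idealization, since the remainders of a rational weight lie on a grid. As in [1], results under (U) describe the potentials and errors generated by ideal remainders. We do not prove that a given physical network is close to this model.

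Finally, call the network *steady* if $A$ and $B$ have no zero entries and, from some frame on, every state line is active and each input has a constant nonzero sign. The first two conditions are already implicit in the count $2m+n$ of [1].

## 3 Results

### 3.1 Residuals as increments

Let $q_{t,i}$ be the total potential of the neurons feeding $n^+_{t,i}$, minus that of the neurons feeding $n^-_{t,i}$. Any charge that a neuron does not emit remains in its potential, and so (Appendix A.i)

$$
\mathbf r_t=A\mathbf r_{t-1}+\mathbf q_{t-1}-\mathbf q_t.\tag{4}
$$

Now drive the dynamics with the potentials themselves:

$$
\mathbf y_t=A\mathbf y_{t-1}+\mathbf q_t.\tag{5}
$$

Subtracting consecutive instances of Eq. 5 shows that $\mathbf y_{t-1}-\mathbf y_t$ also solves Eq. 4. Thus, up to a decaying transient, *the residual is the increment $\mathbf y_{t-1}-\mathbf y_t$*. This uses no statistical assumption.

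### 3.2 Steady-state covariance

**Theorem.** *Let $\rho(A)<1$. Suppose that (M) holds, or that (U) holds and the network is steady. Then, as $t\to\infty$,*

$$
\mathbf E[\mathbf r_t]\to0,\qquad \mathrm{Cov}(\mathbf r_t)\to\frac{2m+n}{6}\,\mathrm{sym}\big((I-A)G\big).
$$

*The mean is zero at every frame under (M), and also under (U) if the initial potentials are uniform.*

The reason is that $\mathbf q_t$ is white, so $\mathbf y_t$ has covariance $\sigma^2G$ and lag-one covariance $\sigma^2AG$. The covariance of its increment is twice the symmetrized difference of these two matrices. See Appendix A.ii–iii.

The same proof works when the $\mathbf q_t$ are i.i.d. with any covariance $D$, on replacing $\sigma^2G$ by $\sum_kA^kD(A^k)^T$. For example, zero entries in $A$ or $B$ give $D=\frac1{12}\mathrm{diag}(N_i)$, where $N_i$ counts the active neurons feeding coordinate $i$.

### 3.3 Serial correlations

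Under the hypotheses of the theorem, for each $h\ge1$,

$$
\mathrm{Cov}(\mathbf r_{t+h},\mathbf r_t)\to-\sigma^2A^{h-1}(I-A)^2G=A^h\Sigma-\sigma^2A^{h-1}\tag{6}
$$

(Appendix B.i). Eq. 11 of [1] gives $A^h\Sigma$, which omits the last term and is therefore incorrect at lag one for every $A$. For a scalar system $A=a$, the lag-one correlation is $-(1-a)/2$ rather than $a$. The conclusion of [1] that $\rho(A)$ sets the decay rate is unaffected.

### 3.4 Sign changes & silent lines

A neuron on a silent line holds its potential until the line is next active, which may be many frames later. For a line $\lambda$ active in frame $t$, let $g(\lambda,t)$ be the number of frames since it was last active. At its first activation, read $A^{g(\lambda,t)}$ as zero.

Assume (U), independent uniform initial potentials, and no zero entries in $A$ or $B$. Then, for *every* pattern of activity, $\mathbf E[\mathbf r_t]=0$ and

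$$
\mathrm{Cov}(\mathbf r_t)=A\,\mathrm{Cov}(\mathbf r_{t-1})A^T+\frac16\sum_{\lambda\text{ active in frame }t}\mathrm{sym}\big(I-A^{g(\lambda,t)}\big)\tag{7}
$$

(Appendix B.ii). When $2m+n$ lines are active, all with $g=1$, the fixed point of this recursion is $\Sigma$. A run of $L$ such frames maps the discrepancy $X=\mathrm{Cov}(\mathbf r_t)-\Sigma$ to $A^LX(A^L)^T$. Eq. 1 is therefore accurate between widely spaced sign changes.

Frequent sign changes alter the answer. Take $m=n=1$ and $A=a$ with $0<|a|<1$. Let both state lines stay active while the input alternates in sign. Each frame then has two lines with $g=1$ and one with $g=2$, so

$$
\mathrm{Var}(r_t)\to\frac{2(1-a)+(1-a^2)}{6(1-a^2)}=\frac{3+a}{6(1+a)},
$$

whereas Eq. 1 gives $3/(6(1+a))$. The initial potentials enter only at first activations and do not affect this limit. Hence (U) without a condition on signs implies neither (M) nor Eq. 1.

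## 4 Discussion

The network, the noise model and Eq. 1 are due to Clark et al. [1], who also write the error of a single neuron as a difference of successive remainders. That identity is the basic relation of sigma-delta modulation [3], and the whiteness of sums modulo one is familiar from the theory of dither [4]. Integrate-and-fire neurons have been studied as modulators and quantizers in [5, 6]. The covariances of a first-order autoregression, and the moment calculation behind Eq. 7, are standard time-series tools [7].

The closest other analyses concern digital filters with error feedback, where roundoff noise is expressed through Gramians [8, 9]. Eilers and Pfister [10], continuing their earlier work, bound the error of continuous-time spiking controllers by adding the potentials to the state. The analogous variable here is $\mathbf r_t+\mathbf q_t$. It gives $\sigma^2\big(I+(I-A)G(I-A)^T\big)$, which must be converted to Eq. 1 with the Lyapunov equation for $G$. Working with $\mathbf y_t$ avoids that step too.

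Our contribution is to postpone the difference until after the dynamics, together with the corrections in Eqs. 6 and 7. This also explains the form of Eq. 1: $G$ is the covariance accumulated by the dynamics, and $I-A$ records how much of it decorrelates in one frame.

# Appendix

## A Proof of the theorem

### A.i Conservation of charge

Multiply Eq. 2 by the sign of the count that the neuron feeds, and sum over the neurons feeding coordinate $i$. The two neurons of $a_{ij}$ contribute $a_{ij}(n^+_{t-1,j}-n^-_{t-1,j})$ to the right side, and those of $b_{ij}$ contribute $b_{ij}u_{t,j}$. Hence

$$
\hat{\mathbf x}_t+\mathbf q_t=\mathbf q_{t-1}+A\hat{\mathbf x}_{t-1}+B\mathbf u_t.
$$

Thus $\Delta\boldsymbol\epsilon_t=\mathbf q_{t-1}-\mathbf q_t$, which gives Eq. 4.

### A.ii Whiteness of the potentials

Assume (U). By Eq. 2, $v_t=\{v_{t-1}+\{wc_t\}\}$, and a shift modulo one preserves the uniform distribution. So, given all earlier potentials, the new potentials of the active neurons are independent and uniform, with variance $1/12$. Silent neurons keep their potentials. In particular, uniform initial potentials stay uniform, which makes $\mathbf E[\mathbf q_t]$ constant and $\mathbf E[\mathbf r_t]=0$.

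Suppose the network is steady from frame $t_0$. The neurons on the unused input lines are frozen, so we may omit them from $\mathbf q_t$ without changing Eq. 4 for $t>t_0$. Each coordinate of $\mathbf q_t$ is then a signed sum of $2m+n$ independent uniform variables, and distinct coordinates use distinct neurons. Thus $(\mathbf q_t)_{t\ge t_0}$ is bounded and i.i.d., with covariance $\sigma^2I$.

Under (M), we may assume the same with $t_0=0$. Indeed, by Eq. 3 the first two moments of the residuals depend only on those of the errors, and the differences $\mathbf q_{t-1}-\mathbf q_t$ of such a sequence have exactly the moments (M). Eq. 3 also gives $\mathbf E[\mathbf r_t]=0$ in this case.

### A.iii Covariance of an increment

Extend the i.i.d. sequence $\mathbf q_t$ to all integers $t$, and put $\mathbf y_t=\sum_{k\ge0}A^k\mathbf q_{t-k}$. Since $\rho(A)<1$, this is a bounded stationary solution of Eq. 5. By independence,

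$$
\mathrm{Cov}(\mathbf y_{t+h},\mathbf y_t)=\sigma^2A^hG\qquad(h\ge0).\tag{A.1}
$$

Both $\mathbf r_t$ and $\mathbf y_{t-1}-\mathbf y_t$ solve Eq. 4 for $t>t_0$. They therefore differ by $A^{t-t_0}$ times a bounded vector, which tends to zero. The increment has mean zero by stationarity, and Eq. A.1 gives

$$
\mathrm{Cov}(\mathbf y_{t-1}-\mathbf y_t)=\sigma^2\big(2G-AG-GA^T\big)=\frac{2m+n}{6}\,\mathrm{sym}\big((I-A)G\big).\qquad\blacksquare
$$

## B Proofs of the corrections

### B.i Serial correlations

For $h\ge1$, Eq. A.1 gives

$$
\mathrm{Cov}(\mathbf y_{t+h-1}-\mathbf y_{t+h},\ \mathbf y_{t-1}-\mathbf y_t)=\sigma^2\big(2A^h-A^{h-1}-A^{h+1}\big)G,
$$

which is the first form of Eq. 6. For the second, $AGA^T=G-I$ yields

$$
A\Sigma=\sigma^2\big(2AG-A^2G-G+I\big)=\sigma^2I-\sigma^2(I-A)^2G.
$$

Multiply on the left by $A^{h-1}$. $\blacksquare$

### B.ii Arbitrary activity

By Appendix A.ii, the mean is zero, and the initial potentials and those set at activations are all independent and uniform. An active line drives exactly one neuron for each coordinate $i$. If that neuron feeds the count of sign $s$, it contributes $s(v_{t-1}-v_t)\mathbf e_i$ to $\Delta\boldsymbol\epsilon_t$, where $\mathbf e_i$ is the $i$th basis vector. So each active line adds $I/6$ to $\mathrm{Cov}(\Delta\boldsymbol\epsilon_t)$.

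The new potential $v_t$ is independent of $\mathbf r_{t-1}$. The old potential $v_{t-1}$ was set in frame $t-g$, and it has so far entered the residual only through $\Delta\boldsymbol\epsilon_{t-g}$, with coefficient $-s\mathbf e_i$. Its coefficient in $A\mathbf r_{t-1}$ is therefore $-sA^g\mathbf e_i$, or zero at a first activation. Summing over $i$, each active line adds $-A^g/12$ to $\mathrm{Cov}(A\mathbf r_{t-1},\Delta\boldsymbol\epsilon_t)$. Taking the covariance of both sides of Eq. 3 gives Eq. 7. $\blacksquare$
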